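# The mixing time of matrix correlation statistics

Claude

*Autonomous unpublished manuscript*

The null distribution of a matrix correlation statistic is obtained by relabelling one of two symmetric $n\times n$ matrices uniformly at random. Suppose that the labels are instead exchanged one random pair at a time, starting from the observed labelling. The labelling then takes $\frac12 n\log n$ steps to become uniform. We show that, in Kolmogorov distance and in the worst case over all pairs of real symmetric matrices, the statistic reaches its null distribution abruptly after $\frac14 n(\log n+\log\log n)+O(n)$ steps. No conditions on moments, sparsity or approximate normality are imposed. For linear statistics whose score matrix has rank at most $R=o(n/\log^2 n)$, the corresponding time is $\frac14 n\log(nR)+O(n)$. The proofs combine a coupling of conjugacy classes with a concentration inequality at a random scale.

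## 1. Introduction

A permutation test of association between two lists of $n$ numbers refers Pearson's statistic to the distribution of $T:=\sum_i x_iy_{\pi(i)}$, where $\pi$ is uniform on the set $S_n$ of permutations of $[n]:=\{1,\dots,n\}$. Hoeffding (1951) proved a central limit theorem for the more general sums $\sum_i z(i,\pi(i))$, and Bolthausen (1984) bounded its error. When the data are two symmetric matrices $a$ and $b$ of similarities, as in Mantel (1967), the place of $T$ is taken by

$$W(\pi):=\sum\nolimits'_{i,j}a_{ij}b_{\pi(i)\pi(j)},$$

where the prime restricts the sum to distinct indices. Barbour & Chen (2005) bounded the Kolmogorov distance $d_K$ between its standardized distribution and the normal, treating the quadratic component of $W$ as a perturbation of the linear one. Moderate deviations and tail bounds have since been obtained by Liu, Shao & Xu (2026) and Zou *et al.* (2026).

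The exchangeable pair of Barbour & Chen is a single step of a Markov chain. Let $\pi_0$ be the identity, and put $\pi_t:=\pi_{t-1}\circ(I_t\,J_t)$, where the $I_t$ and $J_t$ are independent and uniform on $[n]$. Each step changes $W$ by a sum of only $O(n)$ terms, and such chains have been proposed for computing permutation tests (Chung *et al.* 2019). How long must the chain run before $W(\pi_t)$ has its null distribution? We study

$$d_n(t):=\sup_{a,b}\,d_K\big(\mathcal L(W(\pi_t)),\mathcal L(W(\pi))\big),$$

the supremum being over all real symmetric matrices. Any other starting permutation can be absorbed into $b$.

Diaconis & Shahshahani (1981) proved that

$$d_{TV}(\mathcal L(\pi_t),\mathcal L(\pi))\le Ce^{-2\kappa}\qquad\text{for }t\ge\tfrac12n\log n+\kappa n,\tag{1.1}$$

and that the time $\frac12n\log n$ is sharp. Teyssier (2020) and Jain & Sawhney (2024) describe the transition precisely. Particular features mix sooner: the large cycles after $O(n)$ steps (Schramm 2005), and the contents of one half of the deck in half the time (Diaconis & Shahshahani 1987). We know of no bound for $d_n(t)$ better than (1.1).

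The decomposition of Barbour & Chen suggests an answer. Its linear and quadratic components are eigenfunctions of the chain, with eigenvalues $1-2/n$ and $1-4(n-1)/n^2$. By the Cauchy–Schwarz inequality, they start at most $O(\sqrt n)$ and $O(n)$ standard deviations from zero. Hence *both* means have relaxed by time $\frac14n\log n+O(n)$.

This prediction is right to first order only. In Theorem 2.9, we show that $d_n(t)$ falls from near 1 to near 0 within a window of order $n$ around

$$t_n:=\tfrac14n(\log n+\log\log n).$$

The extra term arises because one pair of matrices can conceal about $\log n$ different statistics, whose cross terms are either very small or very rare. The same effect makes the upper bound delicate, since the variance of $W$ need say nothing about its distribution.

The upper bound follows from Theorem 2.8. This states that any conjugation invariant random permutation whose expected number of cycles is $o(\sqrt{n/\log n})$ gives every such $W$ asymptotically its null distribution. Goldstein (2005) proved normal approximations for linear statistics under laws constant on cycle type. Kammoun (2022) transferred limit theorems to such laws by merging cycles, and our coupling is a version of that idea. In Section 3, we show that for Pearson's statistic the term $\log\log n$ is absent, whereas general arrays need the full $\frac12n\log n$ steps.

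**Example:** Let $a$ and $b$ indicate common membership of a cluster in two clusterings. Whatever the numbers and sizes of the clusters, $t_n+\kappa n$ transpositions give all tail probabilities of $W$ to within $Ce^{-c\kappa}$. On the other hand, suppose that both clusterings consist of the same set of $\lfloor n/2\rfloor$ individuals, together with singletons. Then the proof of Theorem 3.1 shows that $\frac14n\log n-O(n)$ transpositions are necessary. We do not determine the second order term for matrices restricted to the values 0 and 1.

**Remark:** The choice of metric matters. For generic $a$ and $b$, the map $\rho\mapsto W(\rho)$ is injective, so that in total variation nothing is gained over (1.1).

## 2. Matrix correlation statistics

We use $C$ and $c$ for positive universal constants. Fix $0<\delta\le1/10$. The letter $K$ denotes a deterministic quantity bounded by $\delta^{-C}$, which may change from line to line, and we assume $n\ge K$ wherever necessary. A permutation $\rho$ is identified with its set of *matches* $(r,\rho(r))$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or array.

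We write $\langle x\rangle:=\min(1,|x|)$. This function is subadditive, and

$$\langle xy\rangle\langle x'y'\rangle\le\langle xy'\rangle^2+\langle x'y\rangle^2,\tag{2.1}$$

because $|xy'|\,|x'y|=|xy|\,|x'y'|$.

The first lemma bounds the diagonal of a matrix in terms of all its entries. Part (i) is a truncated form of the classical trace bound for rank; see Alon (2009).

**Lemma 2.1:** *(i) If $M$ is a real square matrix of rank at most $R$, then*

$$\sum_i\langle M_{ii}\rangle\le2\Big\{R\sum_{i,j}\langle M_{ij}\rangle^2\Big\}^{1/2}.$$

*(ii) For $\lambda_u\ge0$ and real $P_{iu},Q_{lu}$, put $S_{il}:=\sum_u\lambda_u\langle P_{iu}Q_{lu}\rangle^2$. Then*

$$\sum_i\Big\langle\sum_u\lambda_u\langle P_{iu}Q_{iu}\rangle\Big\rangle\le\Big\{2\Big(\sum_u\lambda_u\Big)\sum_{i,l}\langle S_{il}\rangle\Big\}^{1/2}.$$

**Proof:** (i) Let $d_i:=\langle M_{ii}\rangle$. Make a list containing independent Poisson$(\lambda d_i)$ numbers of copies of each $i$. For each ordered pair of distinct copies $i,j$ with $|M_{ij}|>1$, delete one of the two. On the remaining copies, form

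$$N_{ij}:=\operatorname{sgn}(M_{ii})M_{ij}/|M_{ii}M_{jj}|^{1/2}.$$

This matrix has unit diagonal and rank at most $R$, so its singular values show that $2\operatorname{tr}N-\|N\|^2\le R$. Thus $R$ is at least the number of remaining copies, less the sum of squares of the off-diagonal entries. Now $N_{ij}^2\le M_{ij}^2/(d_id_j)$, and the expected number of ordered pairs of distinct copies labelled $i,j$ is $\lambda^2d_id_j$. Taking expectations gives

$$R\ge\lambda\sum_id_i-\lambda^2\sum_{i,j}\langle M_{ij}\rangle^2,$$

and we optimize over $\lambda$.

(ii) Choose $0\le w_{iu}\le\langle P_{iu}Q_{iu}\rangle$ so that $\sum_u\lambda_uw_{iu}$ is the $i$th term on the left. Then $\sum_u\lambda_uw_{iu}w_{lu}$ is at most 1, and also at most $S_{il}+S_{li}$, by (2.1). Hence $\sum_u\lambda_u(\sum_iw_{iu})^2\le2\sum_{i,l}\langle S_{il}\rangle$. The Cauchy–Schwarz inequality finishes the proof. ■

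Next is a concentration inequality at a random scale. It is a variant of the regularity lemma of Diakonikolas *et al.* (2014), and we follow their method; see also Kane (2014).

Let $g$ be a multilinear polynomial of degree $d\le2$ in independent fair signs $\zeta_u$, with influences $\mathbb E(\partial_ug)^2$. We use the inequality $\mathbb Eg^4\le9^d(\mathbb Eg^2)^2$ of Bonami (1970). We also use the following consequence of Mossel, O'Donnell & Oleszkiewicz (2010, Theorem 2.1) and Carbery & Wright (2001): if $\operatorname{Var}g=1$ and every influence is at most $\eta$, then

$$\mathbb P[|g|\le\epsilon]\le C(\epsilon^{1/2}+\eta^{1/16}).\tag{2.2}$$

**Lemma 2.2:** *Let $f$ be such a polynomial, and let $f_{uv}$ be the coefficient of $\zeta_u\zeta_v$. With probability at least $1-\delta$, there is a set $J$ with $|J|\le K$ and*

$$\sum_{u\notin J}\{\partial_uf(\zeta)\}^2+\sum\nolimits'_{u,v\notin J}f_{uv}^2\le Kf(\zeta)^2.$$

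**Proof:** Call $g$ *settled* if $\mathbb P[g^2<\delta^4\operatorname{Var}g]\le C\delta$, for a suitably large $C$. Constants are settled. If $\operatorname{Var}g=1$, reveal the signs whose influence exceeds $\delta^{34}$; there are at most $2\delta^{-34}$ of them. We claim that the resulting polynomial is settled with probability at least $c$. Let $m$ and $v$ be its mean and variance.

If $\mathbb Ev\le\delta$, then $\mathbb Em^2\ge1/2$. The inequalities of Bonami, Paley–Zygmund and Markov give $m^2\ge1/4$ and $v\le648\delta$ with probability at least $1/648$. Chebyshev's inequality then shows that the polynomial is settled.

If $\mathbb Ev>\delta$, observe that $v$ and the new influences $I_u$ are sums of squares of affine functions of the revealed signs. Hence $\mathbb Ev^2\le9(\mathbb Ev)^2$ and $\mathbb E\sum_uI_u^2\le18\delta^{34}$. With probability at least $1/72$, we therefore have $v\ge\delta/2$ and $\max_uI_u\le C\delta^{17}$, and (2.2) applies. This proves the claim.

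Starting with $f$, repeat this operation until a settled polynomial $g$ is reached, and let $J$ index the revealed signs. Except with probability $\delta$, at most $C\log(1/\delta)$ rounds are needed. Given these signs, the left side in the lemma has expectation at most $4\operatorname{Var}g$. It is thus at most $4\delta^{-5}f^2$, except with probability $C\delta$. Finally, replace $\delta$ by $\delta/C$. ■

Now fix a number $z$ that is not a value of $W$, and write $f(\rho):=W(\rho)-z$. Multiplying $a$ and $z$ by a positive constant, we arrange that

$$\mathbb P[|f(\pi)|<1]\le2\delta\le\mathbb P[|f(\pi)|\le1].\tag{2.3}$$

Part (ii) of the next lemma replaces the usual separation of $W$ into linear and quadratic components.

**Lemma 2.3:** *(i) With $D_{ij}:=W(\pi\circ(i\,j))-W(\pi)$, we have $\sum'_{i,j}\langle D_{ij}/f(\pi)\rangle^2\le Kn$, except with probability $C\delta$.*

*(ii) There are symmetric matrices $x,y$ with zero diagonal, a matrix $L_0$ of rank at most 3 and a set $\mathcal B\subset[n]^2$ such that, for all $\rho\in S_n$,*

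$$W(\rho)=\sum_{(i,l),(r,s)\in\rho}x_{ir}y_{ls}+\sum_{(i,l)\in\rho}L_0(i,l)+\text{constant},\tag{2.4}$$

*and*

$$|\mathcal B|\le Kn,\qquad\sum_{(i,l),(r,s)\notin\mathcal B}\langle x_{ir}y_{ls}\rangle^2\le Kn^2.\tag{2.5}$$

**Proof:** Choose $\lfloor n/2\rfloor$ disjoint ordered pairs $(i_u,j_u)$ uniformly at random. Construct $\pi$ from an independent uniform permutation by applying the transposition $(i_u\,j_u)$ whenever $\zeta_u=-1$. Then $\pi$ is uniform and independent of the pairs, and $f(\pi)$ is a polynomial of degree at most 2 in $\zeta$. Put

$$\alpha(ij;i'j'):=a_{ii'}-a_{ij'}-a_{ji'}+a_{jj'},$$

and define $\beta$ likewise from $b$. Taking differences gives

$$|\partial_uf|=\tfrac12|D_{i_uj_u}|,\qquad|f_{uv}|=\tfrac12\big|\alpha(i_uj_u;i_vj_v)\,\beta(\pi(i_u)\pi(j_u);\pi(i_v)\pi(j_v))\big|.$$

(i) By Lemma 2.2, $Y:=\sum_u\langle D_{i_uj_u}/f\rangle^2\le K$ with probability at least $1-\delta$. Given $\pi$, the mean $m$ of $Y$ is at least $1/(2n)$ times the sum in (i), and its second moment is at most $m+Cm^2$. Thus $\mathbb P[Y>K\mid\pi]\ge c$ whenever $m>2K$, which proves (i).

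(ii) Let $\Omega$ consist of the quadruples $\omega=(i,j,l,m)$ with $i\ne j$ and $l\ne m$. Set

$$d(\omega,\omega'):=\langle\alpha(ij;i'j')\beta(lm;l'm')\rangle^2$$

if $i,j,i',j'$ are distinct and $l,m,l',m'$ are distinct, and $d(\omega,\omega'):=0$ otherwise. Write $\omega_u:=(i_u,j_u,\pi(i_u),\pi(j_u))$. By (2.3) and Lemma 2.2, with probability at least $\delta$ there is a set $J$ with

$$|J|\le K,\qquad\sum\nolimits'_{u,v\notin J}d(\omega_u,\omega_v)\le K.\tag{2.6}$$

Among symmetric arrays $0\le w\le d$ whose row averages are at most $1/n$, choose one with the largest overall average, say $A/n^2$. Note that $A\le n$. Put $Z_u:=\sum_{v\ne u}w(\omega_u,\omega_v)$ and $Z:=\sum_uZ_u$.

Any four of the $\omega_u$ have joint density at most $1+C/n$ with respect to independent uniform sampling from $\Omega$. Any two have density at least 1 on the support of $w$. Expanding the squares therefore gives

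$$\mathbb EZ\ge A/5,\qquad\mathbb E\sum_uZ_u^2\le CA,\qquad\operatorname{Var}Z\le C(A+A^2/n)\le CA.$$

If $A\ge C/\delta$, then $Z\ge A/10$ and $\sum_uZ_u^2\le CA/\delta$ with probability greater than $1-\delta$. At an outcome where (2.6) also holds,

$$A/10\le K+2\sum_{u\in J}Z_u\le K+C(KA/\delta)^{1/2}.$$

Hence $A\le K$. The rows of $w$ with average exactly $1/n$ form a set $\Omega_0$ of proportion at most $A/n$. By maximality, $w=d$ on $(\Omega\setminus\Omega_0)^2$.

Now choose $j\ne j'$ and $m\ne m'$ at random. Put $u_i:=\frac12(a_{ij}+a_{ij'}-a_{jj'})$ and $x_{ir}:=a_{ir}-u_i-u_r$ for $i\ne r$. Define $y$ likewise from $b,m,m'$. Substitution into $W$ gives (2.4). For distinct $i,r\notin\{j,j'\}$, we have

$$x_{ir}=\tfrac12\{\alpha(ij;rj')+\alpha(ij';rj)\},$$

and similarly for $y$.

Let $\mathcal B$ contain $(i,l)$ if $i\in\{j,j'\}$, if $l\in\{m,m'\}$, or if $\Omega_0$ meets $\{i\}\times\{j,j'\}\times\{l\}\times\{m,m'\}$. Then $\mathbb E|\mathcal B|\le C(1+A)n$. Each non-zero term of the sum in (2.5) is bounded by a sum of four entries of $w$, so that sum has expectation at most $CAn^2$. Some choice of $j,j',m,m'$ thus gives (2.5). ■

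The next two lemmas control the change in (2.4) when a few matches are altered. The first deals with interactions among the altered matches.

**Lemma 2.4:** *Let $(i,r,l,s)$ be random, with each of $(i,r)$ and $(l,s)$ uniform on the ordered pairs of distinct indices. There is a set $V\subset[n]$ with $|V|\le K\sqrt n$ and*

$$\mathbb E\{\langle x_{ir}y_{ls}\rangle;\ i,r,l,s\notin V\}\le K/n.$$

**Proof:** Choose $0\le w(i,r,l,s)\le\langle x_{ir}y_{ls}\rangle$ to maximize $\mathbb Ew$, subject to

$$\mathbb E\{w;\ v\in\{i,r,l,s\}\}\le n^{-3/2}\qquad\text{for every }v\in[n].$$

Let primes denote an independent copy. The event that one of $(i,l')$, $(r,s')$, $(i',l)$, $(r',s)$ lies in $\mathcal B$ contributes at most $4|\mathcal B|n^{-3}$ to $\mathbb Eww'$. Its complement contributes at most $K/n^2$, by (2.1) and (2.5). Hence $\mathbb Ew\le K/n$.

Let $V$ be the set of $v$ whose constraint is tight. Then $|V|\le4n^{3/2}\mathbb Ew$. By maximality, $w=\langle x_{ir}y_{ls}\rangle$ almost surely when all four indices avoid $V$. ■

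For $g:[n]^2\to\mathbb R$, put $\bar g:=n^{-1}\sum_eg(e)$. Call a random set $\rho\subset[n]^2$ *diffuse* if, for all $e$ and $g$,

$$\mathbb P[e\in\rho]\le C_0/n,\qquad\mathbb E\Big\{\sum_{e\in\rho}g(e)-\bar g\Big\}^2\le C_0\|g\|^2/n.$$

Here $C_0$ is a universal constant, large enough for the next lemma. Let $\tau:\mathbb Z_n\to[n]$ be a uniform bijection, and define the $n$-cycle $\gamma$ by $\gamma(\tau_q):=\tau_{q+1}$.

**Lemma 2.5:** *The following are diffuse: $\pi$; the set $\pi\setminus\{(i,l)\}$, given $\pi(i)=l$; and the set $\gamma\setminus\{(i,l),(l,i)\}$, given $\tau_q=i$ and $\tau_{q'}=l$, where $q=q'$ is allowed.*

**Proof:** The bound on $\mathbb P[e\in\rho]$ is immediate. Changing $g$ to zero at $O(n)$ points changes $\bar g$ by $O(\|g\|/\sqrt n)$, and also $|\bar g|\le\|g\|$. The first two cases now follow from Hoeffding's variance bound $\|g\|^2/(m-1)$ for a uniform permutation of $m$ points.

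In the third case, there are no diagonal matches, and at most four matches involve $i$ or $l$. The latter contribute a sum with second moment $O(\|g\|^2/n)$. For the remaining off-diagonal pairs $e,e'$, counting positions shows that

$$\mathbb E(\mathbf 1\{e\in\gamma\}-n^{-1})(\mathbf 1\{e'\in\gamma\}-n^{-1})$$

is $O(n^{-1})$ if $e=e'$, is $O(n^{-2})$ if $e\neq e'$ share an index, and is $O(n^{-3})$ otherwise. This symmetric matrix has absolute row sums $O(1/n)$, as required. ■

We now show that the interaction of a match with the rest of a permutation is, up to small errors, a matrix whose rank is of order $\log n$.

**Lemma 2.6:** *There exist*

- *a set $\mathcal B'$ of at most $Kn$ pairs, at most $K\sqrt n$ of them diagonal;*
- *matrices $x^\circ,y^\circ$, and functions $g_{il}$ with $|g_{il}(r,s)|\le|x_{ir}y_{ls}|$;*
- *a random matrix $L$, independent of all else, with expected rank at most $C\log n$;*
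- *sets $J(\rho)\subset[n]$, with $\mathbb E|J(\pi)|+\mathbb E|J(\gamma)|\le K\sqrt n$,*

*such that $F_\rho(i,l):=\sum_{e\in\rho}g_{il}(e)-L(i,l)$ has the following properties.*

*(i) For $\rho\in S_n$ and $i,l\notin J(\rho)$,*

$$\sum_{(r,s)\in\rho}x_{ir}y_{ls}=L(i,l)+\sum_{(r,s)\in\rho\cap\mathcal B'}x^\circ_{ir}y^\circ_{ls}+F_\rho(i,l).$$

*(ii) There are numbers $p_{il}$ and $p_i$, with $\sum_{i,l}p_{il}\le Kn$ and $\sum_ip_i\le K\sqrt{n\log n}$, such that every diffuse $\rho$ satisfies*

$$\mathbb E\langle F_\rho(i,l)\rangle^2\le p_{il},\qquad\mathbb E\langle F_\rho(i,i)\rangle\le p_i.$$

**Proof:** Put $h:=\lceil(|\mathcal B|+n)^{1/2}\rceil$. Write $x=x^\bullet+x^\circ$, where $x^\bullet$ retains the $2h$ entries of largest modulus in each column. Let $\xi_r$ be the norm of column $r$ of $x^\circ$. Define $y^\bullet$, $y^\circ$ and the column norms $\eta_s$ likewise.

If a vector $w$ has norm $\xi$ after its $2h$ largest entries are deleted, then

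$$\sum_{l\notin Z}\langle w_l\rangle^2\ge\min(h,\xi^2)\qquad\text{whenever }|Z|\le h.\tag{2.7}$$

Indeed, either those $2h$ entries all have modulus at least 1, or none of the other entries is truncated.

At most $h$ indices are the first coordinate of more than $h$ pairs in $\mathcal B$, and likewise for the second coordinate. Let $V_0$ consist of the indices of both kinds. For $(r,s)\notin\mathcal B$, apply (2.7) to the sum over $l$ in (2.5), and then, for (2.9), again to the sum over $i$. Each $(r,s)\in\mathcal B$ contributes at most $4h^2$ to each of the following sums. We obtain

$$\sum_{i\notin V_0}\sum_{r,s}\min\{h,(x^\bullet_{ir}\eta_s)^2\}\le Kn^2,\tag{2.8}$$

$$\sum_{r,s}\min\{h^2,\xi_r^2\eta_s^2\}\le Kn^2,\tag{2.9}$$

$$\sum_{(i,l)\notin\mathcal B}\sum_{r,s}\langle x^\bullet_{ir}y^\bullet_{ls}\rangle^2\le Kn^2,\tag{2.10}$$

together with the analogue of (2.8) with $x$ and $y$ interchanged.

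We first treat the products involving $x^\circ$ or $y^\circ$. Order the indices $s$ by decreasing $\eta_s$, and divide them into $\nu:=\lfloor\log_2n\rfloor+1$ consecutive blocks, of sizes $1,2,4,\dots$, the last possibly incomplete.

Put $(r,s)$ in $\mathcal B'$ if $\xi_r\eta_{s'}>h$ for some $s'$ in the block of $s$. Completing blocks at most doubles the size of an initial segment, so $|\mathcal B'|\le Kn$ by (2.9). The rows of $\mathcal B'$ are nested. Hence $q$ diagonal pairs force $|\mathcal B'|\ge q^2/2$, giving $q\le K\sqrt n$.

Similarly, for $i\notin V_0$, declare that $(r,s)$ *spoils* $i$ if $(x^\bullet_{ir}\eta_{s'})^2>h$ for some $s'$ in the block of $s$. Declare that $(r,s)$ also spoils $l\notin V_0$ under the symmetric condition on $y^\bullet_{ls}$, using blocks ordered by $\xi_r$. By (2.8), there are at most $Kn^{3/2}$ spoiling triples. Let $J(\rho)$ consist of $V_0$ and all indices spoiled by a match of $\rho$. Its expected size is as stated.

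Define $g'_{il}(r,s)$ as the sum of the following terms:

- $x^\circ_{ir}y^\circ_{ls}$, unless $(r,s)\in\mathcal B'$;
- $x^\bullet_{ir}y^\circ_{ls}$, unless $i\in V_0$ or the first spoiling condition holds;
- $x^\circ_{ir}y^\bullet_{ls}$, unless $l\in V_0$ or the second spoiling condition holds.

With $g''_{il}(r,s):=x^\bullet_{ir}y^\bullet_{ls}$ and $g:=g'+g''$, part (i) holds for any choice of $L$.

Summing over blocks, we can write $g'_{il}(r,s)=\sum_{v=1}^{3\nu}X^v_{ir}Y^v_{ls}$, where at most one term is non-zero. By (2.8) and (2.9), $\sum_v\|X^v\|^2\|Y^v\|^2\le Kn^2$. Hence $L'(i,l):=\overline{g'_{il}}$ has rank at most $3\nu$, and

$$\sum_{i,l}\|g'_{il}\|^2/n\le Kn,\qquad\sum_i\|g'_{ii}\|/\sqrt n\le n^{-1/2}\sum_v\|X^v\|\,\|Y^v\|\le K\sqrt{n\nu}.$$

By diffuseness, $\sum_{e\in\rho}g'_{il}(e)-L'(i,l)$ satisfies the bounds in (ii).

It remains to treat $g''$. Let $x_i^*(1),\dots,x_i^*(n)$ be the entries of row $i$ of $x^\bullet$, in decreasing order of modulus, and define $y_l^*$ likewise. Put

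$$G_{il}(p,q):=x_i^*(p)y_l^*(q),\qquad\Phi_{il}:=n^{-1}\sum_{p,q}\langle G_{il}(p,q)\rangle^2.$$

Then $G_{il}$ is a rearrangement of $g''_{il}$, and (2.10) gives $\sum_{i,l}\langle\Phi_{il}\rangle\le Kn$.

Let $I_u:=[2^u,2^{u+1})\cap[n]$, and let $H$ be the union of the rectangles $I_u\times I_v$ with $2^{u+v}\le n$. Then $|H|\le2n\nu$, and $pq>n$ outside $H$. Consequently, if $\Phi_{il}<1$, then $|G_{il}|<1$ outside $H$. With a new independent uniform permutation $\pi^*$, set

$$L''(i,l):=\sum_{e\in H\cap\pi^*}G_{il}(e)+n^{-1}\sum_{e\notin H}G_{il}(e).$$

The first sum has expected rank at most $2\nu$, and the second has rank at most $\nu$. We take $L:=L'+L''$, and write $F''_{il}:=\sum_{e\in\rho}g''_{il}(e)-L''(i,l)$.

Suppose that $\Phi_{il}<1$. Except with probability $C\Phi_{il}$, neither random sum in $F''_{il}$ contains a term of modulus greater than 1. With such terms replaced by zero, $F''_{il}$ is a difference of two sums of the form $\sum g-\bar g$, each having second moment at most $C\Phi_{il}$. Thus, in all cases, $\mathbb E\langle F''_{il}\rangle^2\le C\langle\Phi_{il}\rangle$, which gives the first bound in (ii).

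For the second, put $\Gamma_{il}^2:=n^{-1}\sum_{e\notin H}G_{il}(e)^2$. Using first moments on $H$ and second moments outside it, we find that

$$\mathbb E\langle F''_{ii}\rangle\le C\Big\langle n^{-1}\sum_{e\in H}\langle G_{ii}(e)\rangle\Big\rangle+C\langle\Gamma_{ii}\rangle.$$

The first terms sum to at most $K\sqrt{n\nu}$, by Lemma 2.1(ii) with $u\in H$ and $\lambda_u=1/n$. For the others, summing over the blocks $I_u$ gives a representation $\Gamma_{il}^2=\sum_{u<\nu}P_{iu}^2Q_{lu}^2$. Also $\langle\Gamma_{il}\rangle^2\le\langle\Phi_{il}\rangle$. Lemma 2.1(ii) with $\lambda_u=1$ now gives $\sum_i\langle\Gamma_{ii}\rangle\le K\sqrt{n\nu}$. ■

The last lemma is all that the upper bound requires from the chain before time $\frac12n\log n$, apart from its conjugation invariance. Let $\operatorname{cyc}(\rho)$ denote the number of cycles of $\rho$.

**Lemma 2.7:** *For $t\ge\frac14n\log n$, we have $\mathbb E\operatorname{cyc}(\pi_t)\le C(ne^{-2t/n}+\log n)$.*

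**Proof:** The number of subsets invariant under $\rho$ is $2^{\operatorname{cyc}(\rho)}$. By Young's rule, this equals $\sum_{j\le n/2}(n-2j+1)\chi_{(n-j,j)}(\rho)$. The representation $(n-j,j)$ has dimension at most $\binom nj$, and the chain acts on it as the scalar $1-2j(n-j+1)/n^2$ (Diaconis & Shahshahani 1981). With $p:=\max(e^{-2t/n},1/n)\le n^{-1/2}$, it follows that

$$\mathbb E2^{\operatorname{cyc}(\pi_t)}\le(n+1)\sum_{j\le n/2}\binom njp^{j(1-j/n)}.$$

For $j\le n/\log n$, the summand is at most $(enp)^j/j!$. For larger $j$, it is at most $(en^{-1/4}\log n)^j$, which is at most 1 for large $n$. Jensen's inequality gives the result. ■

**Theorem 2.8:** *Let $n\ge4$, and let $\sigma$ be a random element of $S_n$ whose law is invariant under conjugation. Put $k:=\mathbb E\operatorname{cyc}(\sigma)$. For all real symmetric matrices $a$ and $b$,*

$$d_K\big(\mathcal L(W(\sigma)),\mathcal L(W(\pi))\big)\le C\Big(\frac{k^2\log n}{n}\Big)^c.$$

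**Proof:** Put $\varepsilon:=(k+\log n)\sqrt{n^{-1}\log n}$ and $k_1:=(k+1+\log n)/\delta$. We show that, for each $z$ that is not a value of $W$,

$$|\mathbb P[W(\sigma)\le z]-\mathbb P[W(\pi)\le z]|\le C\delta+K\varepsilon.\tag{2.11}$$

This suffices, on taking $\delta$ to be a small power of $\varepsilon$, because $\varepsilon\le C(k^2n^{-1}\log n)^{1/4}$ whenever $k^2\log n\le n$. If $n<K$ or $k_1^2>n$, then (2.11) is trivial, so we exclude these cases.

We obtain both $\sigma$ and $\pi$ by cutting $\gamma$. Given cycle lengths $\ell_1\le\dots\le\ell_m$ with $m\le k_1$, set $q_1:=0$ and $q_{u+1}:=q_u+\ell_u+1$, and form

$$\gamma\circ\prod_{u<m}(\tau_{q_u}\ \tau_{q_u+\ell_u}).\tag{2.12}$$

The transpositions are disjoint, since $\ell_m\ge n/m\ge m$. The $u$th of them splits off a cycle of length $\ell_u$, so (2.12) is uniform on the prescribed conjugacy class.

Sample the cycle types of $\sigma$ and $\pi$ independently of $\tau$, and use (2.12) for each. If a type has more than $k_1$ cycles, sample from its class independently instead. By Markov's inequality, this exception has probability at most $\delta$, and we discard it.

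For $\rho\in S_n$, define

$$L^\rho(i,l):=L_0(i,l)+2L(i,l)+2\sum_{(r,s)\in\rho\cap\mathcal B'}x^\circ_{ir}y^\circ_{ls},$$

$$M^\rho_{ij}:=L^\rho(i,\rho(j))+L^\rho(j,\rho(i))-L^\rho(i,\rho(i))-L^\rho(j,\rho(j)).$$

Suppose that $\rho'$ is obtained from $\rho$ by disjoint transpositions $(i_u\,j_u)$, and let $\mathcal E$ be the symmetric difference of $\rho$ and $\rho'$. If no index occurring in $\mathcal E$ belongs to $J(\rho)$, then (2.4) and Lemma 2.6(i) give

$$\Big|W(\rho')-W(\rho)-\sum_uM^\rho_{i_uj_u}\Big|\le2\sum_{e\in\mathcal E}|F_\rho(e)|+\sum_{(i,l),(r,s)\in\mathcal E}|x_{ir}y_{ls}|.\tag{2.13}$$

First take $\rho=\pi$ and a single transposition $(i\,j)$, and call the right side $E_{ij}$. We claim that $\mathbb E\sum'_{i,j}\langle E_{ij}\rangle^2\le Kn$. The terms $F_\pi(i,\pi(j))$ are covered by summing Lemma 2.6(ii) over all pairs. The terms $F_\pi(i,\pi(i))$ are covered by conditioning on $\pi(i)$ and using Lemma 2.5, since $g_{il}(i,l)=0$. The last sum in (2.13) equals $4|x_{ij}y_{\pi(i)\pi(j)}|$, and is covered by (2.5).

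Put $J^*:=J(\pi)\cup\pi^{-1}J(\pi)$. By the claim, (2.3), Lemma 2.3(i) and Markov's inequality, the following hold except with probability $C\delta$:

$$|f(\pi)|\ge1,\quad|J^*|\le K\sqrt n,\quad\operatorname{rank}M^\pi\le K\log n,\quad\sum_{i,j\notin J^*}\langle M^\pi_{ij}/f(\pi)\rangle^2\le Kn.$$

Given the cycle type, each match altered in (2.12) is uniform either on the diagonal or off it. Hence $\pi\cap\mathcal B'=\gamma\cap\mathcal B'$, except with probability $Kk_1/\sqrt n$. In that case, $M^\gamma$ and $M^\pi$ agree outside at most $2k_1$ rows and columns.

Set these rows and columns, and those in $J^*$, to zero, and apply Lemma 2.1(i) after permuting the columns. For a deterministic $\Lambda=K\sqrt{n\log n}$, the inequalities

$$\sum_i\langle M^\gamma_{i,\gamma^\ell(i)}/\vartheta\rangle\le\Lambda,\qquad1\le\ell\le n,\tag{2.14}$$

then hold with $\vartheta=|f(\pi)|$. From now on, let $\vartheta$ be the least number, not less than 1, for which (2.14) holds. It depends only on $\gamma$ and $L$, and we have proved that

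$$\mathbb P[|W(\pi)-z|<\vartheta]\le C\delta+K\varepsilon.\tag{2.15}$$

Now apply (2.13) with $\rho=\gamma$ and $\rho'\in\{\sigma,\pi\}$, conditioning on the cycle type of $\rho'$. Given $\gamma$ and $L$, each $\tau_q$ is uniform. So (2.14) gives

$$\mathbb E\Big\langle\sum_uM^\gamma_{i_uj_u}/\vartheta\Big\rangle\le k_1\Lambda/n\le K\varepsilon.$$

Each $e=(i,l)\in\mathcal E$ has the form $(\tau_q,\tau_{q'})$ for fixed $q,q'$. Removing $(i,l)$ and $(l,i)$ from $\gamma$ changes $F_\gamma(e)$ by at most $|x_{il}y_{li}|$. After this removal, Lemmas 2.5 and 2.6(ii) give $\mathbb E\langle F(e)\rangle\le K\sqrt{n^{-1}\log n}$, whether or not $q=q'$. There are at most $4k_1$ such terms.

There remain $O(k_1^2)$ products $|x_{ir}y_{ls}|$, whose indices are values of $\tau$ at fixed positions. A product vanishes if $i=r$ or $l=s$. Otherwise Lemma 2.4 applies, and the law of the four indices depends only on which positions coincide. Let $V$ be the union of the boundedly many exceptional sets that result. All indices occurring in $\mathcal E$ avoid $V\cup J(\gamma)$, except with probability $Kk_1/\sqrt n$. On that event, the products have total truncated expectation at most $Kk_1^2/n$.

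Since $\vartheta\ge1$, these estimates give

$$\mathbb P[|W(\rho')-W(\gamma)|\ge\vartheta/2]\le\delta+K\varepsilon,\qquad\rho'\in\{\sigma,\pi\}.$$

Together with (2.15), this shows that $W(\sigma)$ and $W(\pi)$ lie on the same side of $z$, except with probability $C\delta+K\varepsilon$. This proves (2.11). ■

**Theorem 2.9:** *Let $t_n:=\frac14n(\log n+\log\log n)$. For every $\kappa\ge0$,*

$$d_n(t)\le Ce^{-c\kappa}\qquad\text{for all }n\ge4\text{ and }t\ge t_n+\kappa n,$$

*and*

$$\liminf_{n\to\infty}d_n(\lfloor t_n-\kappa n\rfloor)\ge1-Ce^{-\kappa}.$$

**Proof:** The law of $\pi_t$ is conjugation invariant. Lemma 2.7 and Theorem 2.8 therefore give

$$d_n(t)\le C(e^{-4\kappa}+n^{-1}\log^3n)^c.$$

This proves the upper bound for $\kappa\le\log n$. For larger $\kappa$, it follows from (1.1).

For the lower bound, put $D:=e^\kappa$, $R:=\lfloor\frac14\log_2n\rfloor$ and $h:=\lfloor D^{-1}\sqrt{n/R}\rfloor$. For large $n$, choose disjoint sets $H_u,A_u,B_u\subset[n]$, $1\le u\le R$, with

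$$|H_u|=h,\qquad|A_u|=2^u\lceil\sqrt n\rceil,\qquad|B_u|=\lceil Dn/|A_u|\rceil.$$

Let $a$ give weight $n^{-3u}$ to each edge between $H_u$ and $A_u$. Let $b$ give weight $n^{3u}$ to each edge between $H_u$ and $B_u$. All other entries are zero.

Then $W(\rho)\ge1$ exactly when $\rho$ maps an edge of $a$ at some level $u$ to an edge of $b$ at a level $v\ge u$, since all other products total less than $1/n$. Hence

$$\mathbb P[W(\pi)\ge1]\le\binom n2^{-1}h^2\sum_{u\le v}|A_u||B_v|\le CRh^2D/n\le C/D.$$

Now let $t:=\lfloor t_n-\kappa n\rfloor$. An index is never selected by the chain with probability

$$(1-1/n)^{2t}\sim D^2(n\log n)^{-1/2},$$

and these events are pairwise negatively correlated. By Chebyshev's inequality, $\pi_t$ fixes a point of $\bigcup_uH_u$, except with probability $C/D+o(1)$.

Each index is fixed with probability at most $n^{-1}+(1-2/n)^t=O(n^{-1/2})$. Thus, with probability $1-o(1)$, at most half of each $A_u$ and each $B_u$ is fixed. Condition on a set of fixed points with both these properties, and take the first $u$ for which $H_u$ contains a fixed point.

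On the $n'$ other points, $\pi_t$ is a conjugation invariant derangement. Any one off-diagonal match there has probability $1/(n'-1)$. Any two matches with four distinct indices have joint probability at most $1/\{(n'-1)(n'-3)\}$. So $Z:=|\pi_t(A_u)\cap B_u|$ satisfies

$$\mathbb EZ\ge D/4,\qquad\operatorname{Var}Z\le\mathbb EZ+2(\mathbb EZ)^2/(n'-3).$$

Hence $Z\ge1$, except with probability $4/D+o(1)$, and in that case $W(\pi_t)\ge1$. ■

**Remark:** At the time used in the lower bound, Lemma 2.7 gives $k=O(\sqrt{n/\log n})$. The threshold for $k$ in Theorem 2.8 is therefore of the correct order.

## 3. General arrays

The product form of $W$ is essential. The general statistic $\sum_{i,j}C(i,j;\pi(i),\pi(j))$ includes the number of fixed points. That number is far from its limiting law until time $\frac12n\log n-O(n)$ (Diaconis & Shahshahani 1981), so (1.1) gives the right time for general arrays.

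For linear statistics, the rank of the score matrix interpolates between the two extremes. Let

$$X(\rho):=\sum_iZ(i,\rho(i)),$$

and let $d_{n,R}(t)$ be the supremum of $d_K(\mathcal L(X(\pi_t)),\mathcal L(X(\pi)))$ over real matrices $Z$ of rank at most $R$. Pearson's statistic is the case $R=1$.

**Theorem 3.1:** *Suppose that $R=R(n)\ge1$ satisfies $R\log^2n=o(n)$, and put $t_{n,R}:=\frac14n\log(nR)$. For every $\kappa\ge0$,*

$$\limsup_{n\to\infty}d_{n,R}(\lceil t_{n,R}+\kappa n\rceil)\le Ce^{-c\kappa},\qquad\liminf_{n\to\infty}d_{n,R}(\lfloor t_{n,R}-\kappa n\rfloor)\ge1-Ce^{-4\kappa}.$$

**Proof:** Lemma 2.3(i) uses only that the statistic has degree at most 2 in the signs, so it holds for $X$. Given $z$ outside the range of $X$, rescale so that $|X(\rho)-z|\ge1$ for all $\rho$.

Repeat the proof of Theorem 2.8 with $L^\rho:=Z$, and with $J(\rho)$ and $\mathcal B'$ empty. The right side of (2.13) is now zero, and $M^\pi$ has rank at most $2R+2$. We can thus take $\Lambda=K\sqrt{nR}$, obtaining

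$$d_K\big(\mathcal L(X(\sigma)),\mathcal L(X(\pi))\big)\le C\{(k+\log n)^2R/n\}^c.$$

Lemma 2.7 gives the upper bound.

For the lower bound, take $R$ disjoint blocks of size $q:=\lfloor n/(2R)\rfloor$. Let $X(\rho)$ count the indices $i$ for which $i$ and $\rho(i)$ lie in the same block. Then $X(\pi)$ has mean $\mu:=Rq^2/n$ and variance at most $Cn/R$.

On a conjugacy class with $\phi\ge1$ fixed points, the mean of $X$ is

$$\mu+(\phi-1)\frac{Rq}{n}\,\frac{n-q}{n-1}\ \ge\ \mu+(\phi-1)/8.$$

The fixed points contribute a hypergeometric variable, with variance at most $\phi$. The other positions contribute indicators with a common mean $\psi\le1/R$. Each of these shares an index with at most two others, and disjoint ones have joint probability at most $(1+C/n)\psi^2$. The variance of $X$ on the class is therefore at most $C(\phi+n/R)$.

At time $\lfloor t_{n,R}-\kappa n\rfloor$, counting the unselected indices shows that

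$$\phi\ge\phi_0:=\tfrac12e^{2\kappa}\sqrt{n/R}$$

with probability $1-o(1)$. Applying Chebyshev's inequality to both distributions at the point $\mu+\phi_0/20$ completes the proof. ■
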